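# Sharp conditions for the subdifferential stability of the distance function and their applications to economies and equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limits of normals and of subgradients of distance functions along sequences of closed sets in a Hilbert space. The sets need not be prox-regular. We first extend the normal inequality of uniformly prox-regular sets to all closed sets, with the radius replaced by an integral of the λ-reach. We deduce three integral conditions under which the limits are, respectively, proximal, Fréchet and limiting subgradients. The first two apply to lower limits of sets, and the third to locally uniformly convergent distance functions. Each condition is necessary and sufficient for stability over a class of sequences defined by lower bounds on the λ-reach. Applications are given to supporting prices and to generalized equilibria on Hausdorff limits of compact sets.

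*2020 Mathematics Subject Classification.* 49J52, 49J53, 41A65, 91B50.

*Key words and phrases.* Distance function, normal cone, prox-regularity, λ-reach, generalized equilibrium.

## 1. Introduction

Uniformly prox-regular sets go back to Federer [13], and their Hilbert space theory was developed in [10, 21]. Bounkhel and Jofré [5, Theorem 4.1] proved the following stability property of this class. If the sets $S_k$ are prox-regular with one common radius and $S\subset\liminf S_k$, then weak limits of proximal subgradients of $d_{S_k}$, taken at points of $S_k$ tending to $\bar x\in S$, are proximal subgradients of $d_S$ at $\bar x$. They obtained the same property for normal cones in finite dimension. Related results are known for convex functions [1], primal-lower-nice functions [18], equi-lower semidifferentiable functions [23] and equi-uniformly subsmooth sets [2, 15]. All of them assume a one-sided inequality that is uniform along the sequence. For compact sets in $\mathbb R^n$, gradients of distance functions away from the sets are compared in [7] under a lower bound on the μ-reach.

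In this paper we determine how far the common radius can be relaxed. Prox-regularity means that nearest points are unique in a tube around the set. We use instead the λ-reach $r_S(\lambda)$, the width of the largest tube in which the nearest points fit in a ball of radius less than $\lambda$. Put
$$J_S(\lambda)=\int_0^\lambda\frac{dp}{r_S(p)} .$$
We prove that every closed set satisfies
$$\langle\xi,z-x\rangle\le\|\xi\|\,\|z-x\|\,J_S\big(\tfrac12\|z-x\|\big)\qquad\text{for }x,z\in S,\ \xi\in N^P(S;x).$$
Our main result, Theorem 4.1, then locates the weak limits of Clarke subgradients of $d_{S_k}$ as follows.

| Convergence of the sets | Condition | The limits lie in |
|---|---|---|
| $S\subset\liminf S_k$ | $\liminf_kJ_{S_k}(\lambda)=O(\lambda)$ as $\lambda\downarrow0$ | $\partial^Pd_S(\bar x)$ |
| $S\subset\liminf S_k$ | $\liminf_kJ_{S_k}(\lambda)\to0$ as $\lambda\downarrow0$ | $\partial^Fd_S(\bar x)$ |
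| $\lvert d_{S_k}-d_S\rvert\le\varepsilon_k\to0$ near $\bar x$ | $\liminf_kJ_{S_k}(\varepsilon_k)=0$ | $\partial^Ld_S(\bar x)$, and they fill it |

The same statements hold for normal cones, in any Hilbert space. The first line contains the theorem of [5]. The third covers families that are not equi-uniformly subsmooth. Theorem 4.2 shows that, whenever prescribed lower bounds on the λ-reach fail to give one of these conditions, there is a counterexample in the plane.

Section 2 collects the tools. Section 3 proves the normal inequality in an exact angular form and constructs extremal sets. Section 4 contains the stability theorem and its converse. Sections 5 and 6 extend the two applications of [5].

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space with closed unit ball $\mathbb B$, and $S,S_k$ are nonempty closed subsets of $H$. We write $d_S$ for the distance function and $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. The set $\liminf S_k$ consists of the limits of sequences $x_k\in S_k$.

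Let $f$ be Lipschitz. A vector $\xi$ belongs to the *proximal subdifferential* $\partial^Pf(x)$, respectively the *Fréchet subdifferential* $\partial^Ff(x)$, if
$$\langle\xi,y-x\rangle\le f(y)-f(x)+e(y)$$
near $x$, with $e(y)=O(\|y-x\|^2)$, respectively $e(y)=o(\|y-x\|)$. The *limiting subdifferential* $\partial^Lf(x)$ consists of the weak limits of sequences $\xi_n\in\partial^Pf(x_n)$ with $x_n\to x$. The *Clarke subdifferential* $\partial^Cf(x)$ is the weakly compact convex set whose support function is the Clarke derivative $f^0(x;\cdot)$. The corresponding normal cones are $N^P\subset N^F\subset N^L\subset N^C$. The cone $N^F(S;x)$ is closed and convex. A unit vector $\xi$ is in $N^P(S;x)$ if and only if $d_S(x+a\xi)=a$ for some $a>0$.

The set $S$ is *uniformly $r$-prox-regular* if
$$\langle\xi,z-x\rangle\le\frac{\|\xi\|}{2r}\|z-x\|^2\qquad\text{for all }x,z\in S,\ \xi\in N^P(S;x).$$

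We need the following standard facts; see [6] for (P1), [9] for (P2)–(P4) and [12] for (P5).

**(P1)** For $x\in S$, one has $\partial^Pd_S(x)=N^P(S;x)\cap\mathbb B$ and $\partial^Fd_S(x)=N^F(S;x)\cap\mathbb B$.

**(P2)** The set where $\partial^Pd_S$ is nonempty is dense. If $x\notin S$ and $\xi\in\partial^Pd_S(x)$, then $x$ has a nearest point $u\in S$ and $\xi=(x-u)/d_S(x)$. In particular $\xi\in\partial^Pd_S(u)$.

**(P3)** $\partial^Cd_S(x)$ is the closed convex hull of $\partial^Ld_S(x)$. For $x\in S$, the cone $N^C(S;x)$ is the closure of $\mathbb R_+\partial^Cd_S(x)$.

**(P4)** (Decrease principle.) Let $f$ be Lipschitz and $\delta,\eta>0$. Suppose that $f(y)-f(x)-\langle\xi,y-x\rangle\ge-\eta\delta$ on $x+\delta\mathbb B$. Then for each $\eta'>\eta$ there are $u\in x+\delta\mathbb B$ and $\zeta\in\partial^Pf(u)$ with $\|\zeta-\xi\|<\eta'$.

**(P5)** (Ekeland's principle.) If $g$ is continuous and bounded above on a nonempty closed set $M\subset H$, there is $y^*\in M$ such that $g(y)<g(y^*)+\|y-y^*\|$ for all $y\in M\setminus\{y^*\}$.

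Since weakly convergent sequences are bounded, (P1) and (P2) give
$$N^\bullet(S;x)=\mathbb R_+\,\partial^\bullet d_S(x)\qquad\text{for }x\in S,\ \bullet\in\{P,F,L\}.\tag{2.1}$$

## 3. The λ-reach and the normal inequality for closed sets

Chazal and Lieutier [8] introduced the λ-medial axis of a set in $\mathbb R^n$. It consists of the points whose nearest points fit in no ball of radius less than $\lambda$. In a Hilbert space nearest points may fail to exist, so we work with approximate ones. The infimum of the radii of the balls containing a set $E$ is denoted by $\operatorname{rad}E$.

**Definition 3.1.** For $y\in H$ and $\eta>0$ put
$$P_\eta(y)=\{z\in S:\|z-y\|\le d_S(y)+\eta\},\qquad\rho_S(y)=\inf_{\eta>0}\operatorname{rad}P_\eta(y).$$
For $\lambda>0$, the *λ-reach* of $S$ is
$$r_S(\lambda)=\inf\{d_S(y):\rho_S(y)\ge\lambda\},\qquad\inf\emptyset=+\infty .$$

In finite dimension, $\rho_S(y)$ is the radius of the set of nearest points of $y$. The function $r_S$ is nondecreasing, and $r_S(\lambda)\ge\lambda$ because $\rho_S\le d_S$.

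For any nondecreasing $r:(0,\infty)\to(0,\infty]$ we set
$$J_r(\lambda)=\int_0^\lambda\frac{dp}{r(p)},\qquad\Theta_r(\lambda)=\int_0^\lambda\frac{dp}{\sqrt{r(p)^2-p^2}},$$
where the second integrand is $+\infty$ if $r(p)\le p$. We write $J_S$ and $\Theta_S$ when $r=r_S$.

**Lemma 3.1.**

(a) *Either $J_r\equiv+\infty$ on $(0,\infty)$, or $J_r$ is finite, continuous, concave and nondecreasing on $[0,\infty)$ with $J_r(0)=0$. In both cases $\lambda/r(\lambda)\le J_r(\lambda)$, and $J_r(M\lambda)\le MJ_r(\lambda)$ for $M\ge1$.*

(b) *If $\Theta_r(\lambda)<\pi/2$, then $r(\lambda)>\lambda$ and $\arcsin(\lambda/r(\lambda))\le\Theta_r(\lambda)$.*

(c) *$J_r\le\Theta_r$. If $J_r(\lambda)<1$, then $\Theta_r(\lambda)\le\arcsin J_r(\lambda)$.*

*Proof.* Part (a) holds because $1/r$ is nonincreasing. For (b), replace $r(p)$ by the constant $r(\lambda)$ in the integral. This gives a lower bound, which equals $\arcsin(\lambda/r(\lambda))$ if $r(\lambda)>\lambda$ and is at least $\pi/2$ otherwise. The first claim of (c) is clear. For the second, $p/r(p)\le J_r(p)$ shows that the integrand of $\Theta_r$ is at most $J_r'/\sqrt{1-J_r^2}$ almost everywhere. □

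We can now prove the inequality on which the paper rests. The ascent direction in Step 1 comes from Lieutier's gradient of the distance function [19]. The use of a variational principle in place of a flow follows Vlasov's treatment of Chebyshev sets [22].

**Theorem 3.1.** *Let $S$ be any nonempty closed subset of $H$, let $x,z\in S$ be distinct, and let $0\ne\xi\in N^P(S;x)$. Then*
$$\frac\pi2-\angle(\xi,z-x)\le\Theta_S\big(\tfrac12\|z-x\|\big).\tag{3.1}$$
*Consequently,*
$$\langle\xi,z-x\rangle\le\|\xi\|\,\|z-x\|\,J_S\big(\tfrac12\|z-x\|\big).\tag{3.2}$$

*Proof.* Inequality (3.2) is trivial when the value of $J_S$ is at least $1$. Otherwise it follows from (3.1) and Lemma 3.1(c).

To prove (3.1), take $x=0$ and $\|\xi\|=1$, and write $d=d_S$ and $\lambda=\|z\|/2$. Choose $a>0$ with $d(a\xi)=a$, and put $r=\max(a,r_S)$. It suffices to bound the left side of (3.1) by $\Theta:=\Theta_r(\lambda)$, and we may assume $\Theta<\pi/2$.

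Let $p>0$ and $d(y)>p$. Since $0\in S$, we have $\|y\|\ge d(y)$. Define
$$V_p(y)=\angle(\xi,y)+\arcsin\frac p{d(y)}+\int_{d(y)}^{\|y\|}\sqrt{p^{-2}-s^{-2}}\,ds.\tag{3.3}$$
The integrand has the primitive $\psi_p(s)=p^{-1}\sqrt{s^2-p^2}+\arcsin(p/s)$. With $g_p(y)=\sqrt{d(y)^2-p^2}$, this gives
$$V_p(y)=\angle(\xi,y)+\psi_p(\|y\|)-g_p(y)/p.\tag{3.4}$$

*Step 1. If $d(y_0)>p$ and $t\le r_S(p)$ is finite, there is $y^*$ with $d(y^*)\ge\max(t,d(y_0))$ and $V_p(y^*)\le V_p(y_0)$.*

We may assume $d(y_0)<t$. Apply (P5) to $g_p$ on the closed set
$$M=\{y:\ d(y_0)\le d(y)\le t,\ V_p(y)\le V_p(y_0)\},$$
and let $y^*$ be the resulting point. Suppose that $d(y^*)<t$. Then $\rho_S(y^*)<p$, so $P_\eta(y^*)\subset c+p\mathbb B$ for some $c\in H$ and $\eta>0$. Put $m=\|y^*-c\|\ge d(y^*)-p>0$, $v=(y^*-c)/m$ and $g=g_p(y^*)$. For $w\in P_\eta(y^*)$, expanding $\|w-c\|^2\le p^2$ yields
$$\langle v,y^*-w\rangle\ge\frac{g^2+m^2}{2m}\ge g .$$
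Hence, for $0<s<\eta/2$,
$$\|y^*+sv-w\|^2\ge d(y^*)^2+2sg+s^2 .$$
The same bound holds for the other points $w\in S$, because they satisfy $\|y^*+sv-w\|\ge d(y^*)+s$. Therefore
$$g_p(y^*+sv)\ge g_p(y^*)+s.\tag{3.5}$$

Write $y^*+sv=R(s)u(s)$ with $\|u(s)\|=1$ and $R(s)>p$. Then $R'^2+R^2\|u'\|^2=1$, and the Cauchy–Schwarz inequality gives
$$p\|u'\|+p\,\psi_p'(R)R'=\frac pR\,R\|u'\|+\sqrt{1-\frac{p^2}{R^2}}\;R'\le1 .$$
The angle with $\xi$ increases by at most $\int_0^s\|u'\|$. So the sum of the first two terms of (3.4) increases by at most $s/p$. By (3.5), $V_p(y^*+sv)\le V_p(y^*)$. Thus $y^*+sv\in M$ for small $s>0$, and (3.5) contradicts the choice of $y^*$. Hence $d(y^*)=t$.

*Step 2. We have $\inf\{V_\lambda(y):d(y)>\lambda\}\le\Theta$.*

By Lemma 3.1(b), $r(p)-p\ge\kappa:=a(1-\sin\Theta)>0$ for $0<p\le\lambda$. Take an integer $n\ge\lambda+a$ with $\lambda/n<\kappa/2$. Put $p_j=j\lambda/n$, $t_0=a$, and $t_j=\min(r(p_j),n)$ for $1\le j<n$. Then $t_j\ge a$ and $t_j-p_{j+1}\ge\kappa/2$. We construct $y_0,\dots,y_{n-1}$ such that
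$$d(y_j)\ge t_j,\qquad V_{p_{j+1}}(y_j)\le\sum_{l=0}^j\int_{p_l}^{p_{l+1}}\frac{dp}{\sqrt{t_l^2-p^2}}.\tag{3.6}$$

The point $y_0=a\xi$ satisfies (3.6), since $V_{p_1}(y_0)=\arcsin(p_1/a)$. Given $y_{j-1}$, apply Step 1 with $p=p_j$ and $t=\min(r_S(p_j),n)$. As $d(y_{j-1})\ge a$, we obtain $y_j$ with $d(y_j)\ge t_j$ and $V_{p_j}(y_j)\le V_{p_j}(y_{j-1})$. The integral in (3.3) is nonincreasing in $p$, so
$$V_{p_{j+1}}(y_j)-V_{p_j}(y_j)\le\arcsin\frac{p_{j+1}}{d(y_j)}-\arcsin\frac{p_j}{d(y_j)}\le\int_{p_j}^{p_{j+1}}\frac{dp}{\sqrt{t_j^2-p^2}} .$$
This proves (3.6).

Take $j=n-1$ and let $n\to\infty$. The integrands are bounded by $2/\kappa$, and they converge to $(r(p)^2-p^2)^{-1/2}$ at each continuity point of the monotone function $r$. The sums therefore tend to $\Theta$.

*Step 3. If $d(y)>\lambda$, then $\pi/2-\angle(\xi,z)\le V_\lambda(y)$.*

By scaling we may take $\lambda=1$, so that $\|z\|=2$. Put $R=\|y\|$, $b=\sqrt{R^2-1}$, $\delta=b-g_1(y)\ge0$ and $\gamma=\angle(y,z)$. By (3.4),
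$$V_1(y)=\angle(\xi,y)+\pi/2-(\arctan b-\delta).$$
Since $\gamma\le\angle(\xi,y)+\angle(\xi,z)$, it is enough to show that $\gamma\ge\arctan b-\delta$.

We may assume $\delta<\arctan b$. From $\|y-z\|\ge d(y)$ we get
$$R\cos\gamma\le1+\tfrac14\big(b^2-g_1(y)^2\big)\le1+\tfrac12b\delta .$$
Also $b>\tan\delta$ and $\sin\delta-\delta/2\ge\sin\delta-\tan(\delta/2)=\tan(\delta/2)\cos\delta$. Hence
$$b(\sin\delta-\delta/2)\ge\sin\delta\,\tan(\delta/2)=1-\cos\delta .$$
It follows that $R\cos\gamma\le\cos\delta+b\sin\delta=R\cos(\arctan b-\delta)$, as required.

Steps 2 and 3 together give (3.1). □

When $r_S\ge r$ for a constant $r$, inequality (3.2) gives Federer's inequality [13] with its exact constant. The next proposition includes the converse.

**Proposition 3.1.** *Let $0<\alpha\le1$ and $C>0$.*

(a) *If $\langle\xi,z-x\rangle\le C\|\xi\|\|z-x\|^{1+\alpha}$ for all $x,z\in S$ and $\xi\in N^P(S;x)$, then $r_S(\lambda)\ge\lambda^{1-\alpha}/(2C)$ for all $\lambda>0$.*

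(b) *If $r_S(\lambda)\ge\lambda^{1-\alpha}/(2C)$ for all $\lambda>0$, then the inequality in (a) holds with $2^{1-\alpha}C/\alpha$ in place of $C$.*

*In particular, $S$ is uniformly $r$-prox-regular if and only if $r_S\ge r$.*

*Proof.* Part (b) follows from (3.2). For (a), let $\rho_S(y)\ge\lambda$. By (P2) there are points $y_n\to y$ having nearest points $u_n\in S$. Choose $z_n\in P_{1/n}(y)$ with $\ell_n:=\|z_n-u_n\|>\lambda-1/n$. Since $y_n-u_n\in N^P(S;u_n)$,
$$\ell_n^2=\|z_n-y_n\|^2-\|u_n-y_n\|^2+2\langle y_n-u_n,z_n-u_n\rangle\le o(1)+2C\,d_S(y_n)\,\ell_n^{1+\alpha}.$$
Dividing by $\ell_n^{1+\alpha}$ and letting $n\to\infty$ gives $\lambda^{1-\alpha}\le2C\,d_S(y)$. □

For compact $C^{1,\alpha}$ submanifolds of $\mathbb R^n$, part (a) corresponds to a recent estimate of Borrelli, Follet and Thibert [4, Theorem 1.3]. Part (b) goes in the opposite direction.

We next show that (3.1) is exact. A *profile* is a nondecreasing left-continuous function $r:(0,\infty)\to(0,\infty)$. We identify $\mathbb R^2$ with $\mathbb C$. The proof uses inversion, a device familiar from the theory of Chebyshev sets [17].

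**Proposition 3.2.** *Let $r$ be a profile, let $0<\beta<\pi/2$, and put $\theta=\min(\Theta_r,\beta)$. Then the set*
$$A(r,\beta)=\{0\}\cup\{2pe^{i\alpha}:\ p>0,\ 0\le\alpha\le\theta(p)\}$$
*is closed, and its λ-reach is at least $r(\lambda)$ for all $\lambda>0$.*

*If $\inf r>0$, then $i\in N^P(A(r,\beta);0)$. In that case equality holds in (3.1) for $x=0$, $\xi=i$ and $z=2\lambda e^{i\Theta_r(\lambda)}$ whenever $\Theta_r(\lambda)\le\beta$.*

*Proof.* Write $A=A(r,\beta)$. The open disc with center $tie^{i\varphi}$ and radius $t$ is
$$D(t,\varphi)=\{2pe^{i\alpha}:\ 0<p<t\sin(\alpha-\varphi)\}.$$

Suppose that $\theta(q)<\beta$. Put $t=r(q)$ and $\varphi=\Theta_r(q)-\arcsin(q/t)$. By Lemma 3.1(b), $t>q$ and $0\le\varphi<\beta$. Since $r\le t$ on $(0,q]$ and $r\ge t$ on $[q,\infty)$,
$$\Theta_r(p)\le\varphi+\arcsin(p/t)\qquad\text{for }0<p<t .$$
Thus $D(t,\varphi)$ misses $A$, and it contains $2qe^{i\alpha}$ for all $\alpha\in(\theta(q),\beta]$. A point with no argument in $[0,\beta]$ lies in an open half-plane that is bounded by a line through $0$ and misses $A$.

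So the complement of $A\setminus\{0\}$ in $\mathbb C\setminus\{0\}$ is a union of open discs and open half-planes having $0$ on their boundary. In particular $A$ is closed. The inversion $\iota(w)=w/|w|^2$ maps these discs and half-planes to open half-planes. Hence $K=\iota(A\setminus\{0\})\cup\{0\}$ is convex.

Now let $\rho_A(y)\ge\lambda>0$ and $t=d_A(y)$. We must show that $t\ge r(\lambda)$. The point $y$ has at least two nearest points. If $0$ were not one of them, $\iota$ would map $y+t\mathbb B$ onto a closed disc whose interior misses $K$ and whose boundary contains two points of $K$. This contradicts convexity. Therefore $y=tie^{i\varphi}$ for some $\varphi$, and $D(t,\varphi)$ misses $A$. Since $A$ contains the positive real axis, we may take $\varphi\in[0,\pi]$.

Every nonzero nearest point $2pe^{i\alpha}$, with $0\le\alpha\le\theta(p)$, satisfies $p=t\sin(\alpha-\varphi)$. Hence $\alpha=\varphi+\arcsin(p/t)$. Take the nearest point with the largest $p$. All nearest points lie on the minor arc joining it to $0$, so $\lambda\le\rho_A(y)\le p$.

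For $0<q<p$, the point $2qe^{i\theta(q)}$ is outside $D(t,\varphi)$. Thus $\theta(q)\le\varphi+\arcsin(q/t)<\beta$, and $\theta(q)=\Theta_r(q)$. Together with $\Theta_r(p)\ge\alpha$, this gives
$$\Theta_r(p)-\Theta_r(q)\ge\int_q^p\frac{ds}{\sqrt{t^2-s^2}} .$$
If $r(p)>t$, left-continuity makes this inequality false for $q$ close to $p$. Hence $t\ge r(p)\ge r(\lambda)$.

Finally, if $a=\inf r>0$, then $\Theta_r(p)\le\arcsin(p/a)$ for $p<a$. So $D(a,0)$ misses $A$, and $i\in N^P(A;0)$. For the stated $z$, the left side of (3.1) equals $\Theta_r(\lambda)\ge\Theta_A(\lambda)$, so equality holds. □

## 4. Subdifferential and co-normal stability

This section contains the main theorem and the proof that its conditions are optimal. As in [5], limits are taken along the whole sequence. Cluster points are covered by applying the results to subsequences.

**Definition 4.1.** Let $\bar x\in H$. We denote by $\mathcal D(\bar x)$ the set of weak limits of sequences $\xi_k\in\partial^Cd_{S_k}(x_k)$, where $x_k\in S_k$ and $x_k\to\bar x$. The set $\mathcal N(\bar x)$ is defined in the same way with $\xi_k\in N^C(S_k;x_k)$.

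We first transfer (3.2) to the distance function.

**Lemma 4.1.** *Assume that $J_S$ is finite. For all $x,y\in H$ and $\xi\in\partial^Cd_S(x)$,*
$$\langle\xi,y-x\rangle\le d_S(y)-d_S(x)+2sJ_S(s),\qquad s=\|y-x\|+d_S(x).\tag{4.1}$$
*Moreover, $N^C(S;x)\cap\mathbb B=\partial^Cd_S(x)$ for $x\in S$.*

*Proof.* First let $\xi\in\partial^Pd_S(x)$. By (P1) and (P2), $x$ has a nearest point $u$ with $\xi\in N^P(S;u)\cap\mathbb B$ and $\langle\xi,x-u\rangle=d_S(x)$. Take $z_n\in S$ with $\|z_n-y\|\to d_S(y)$. Then $\limsup\|z_n-u\|\le2\|y-u\|\le2s$, and
$$\langle\xi,y-x\rangle\le\|y-z_n\|+\langle\xi,z_n-u\rangle-d_S(x).$$
Now (3.2) gives (4.1). The right side of (4.1) is continuous in $x$, so the inequality extends to $\partial^Ld_S(x)$. By (P3) it extends to $\partial^Cd_S(x)$.

For $x\in S$, (4.1) shows that $\partial^Cd_S(x)\subset\partial^Fd_S(x)$. Then (P1) and (P3) give $N^C(S;x)\subset N^F(S;x)$, and the last assertion follows from (P1). □

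**Theorem 4.1.** *Let $S_k$ and $S$ be nonempty closed subsets of a Hilbert space, and let $\bar x\in S$. Put $J_k=J_{S_k}$ and $J=\liminf_kJ_k$.*

(i) *If $S\subset\liminf S_k$ and $J(\lambda)=O(\lambda)$ as $\lambda\downarrow0$, then*
$$\mathcal D(\bar x)\subset\partial^Pd_S(\bar x),\qquad\mathcal N(\bar x)\subset N^P(S;\bar x).$$

(ii) *If $S\subset\liminf S_k$ and $J(\lambda)\to0$ as $\lambda\downarrow0$, then*
$$\mathcal D(\bar x)\subset\partial^Fd_S(\bar x),\qquad\mathcal N(\bar x)\subset N^F(S;\bar x).$$

(iii) *Suppose that $|d_{S_k}-d_S|\le\varepsilon_k$ on a fixed open neighbourhood $U$ of $\bar x$, where $0<\varepsilon_k\to0$. If $\liminf_kJ_k(\varepsilon_k)=0$, then*
$$\mathcal D(\bar x)=\partial^Ld_S(\bar x),\qquad\mathcal N(\bar x)=N^L(S;\bar x).$$

*In (i) and (ii), the inclusions for $\mathcal D(\bar x)$ remain valid if the points $x_k$ are not required to lie in $S_k$.*

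*Proof.* To prove the inclusions "$\subset$", we may discard the indices with $J_k\equiv+\infty$, since this preserves the hypotheses. A weakly convergent sequence of Clarke normals is bounded. By Lemma 4.1, a fixed positive multiple of it consists of Clarke subgradients of the distance functions. In view of (2.1), it is therefore enough to treat $\mathcal D(\bar x)$. Let $x_k\to\bar x$, and let $\xi_k\in\partial^Cd_{S_k}(x_k)$ converge weakly to $\xi$.

(i) and (ii). Fix $y\ne\bar x$, and put $s=\|y-\bar x\|$ and $s_k=\|y-x_k\|+d_{S_k}(x_k)$. Since $S\subset\liminf S_k$, we have $d_{S_k}(x_k)\to0$, $s_k\to s$ and $\limsup d_{S_k}(y)\le d_S(y)$. Lemmas 4.1 and 3.1(a) give
$$\langle\xi_k,y-x_k\rangle\le d_{S_k}(y)+2s_k\max(1,s_k/s)\,J_k(s).$$
Taking lower limits, we obtain
$$\langle\xi,y-\bar x\rangle\le d_S(y)-d_S(\bar x)+2\|y-\bar x\|\,J(\|y-\bar x\|).$$
Both assertions follow.

(iii). Here $x_k\in S_k$. Pass to a subsequence along which $\gamma_k:=J_k(\varepsilon_k)\to0$. Put $M_k=(\gamma_k+\varepsilon_k)^{-1/2}$ and $\delta_k=M_k\varepsilon_k$. Then $M_k\to\infty$ and $\delta_k\to0$. For large $k$ we have $x_k+\delta_k\mathbb B\subset U$ and
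$$J_k(\delta_k)\le M_k\gamma_k\le1/M_k .$$
For $y\in x_k+\delta_k\mathbb B$, Lemma 4.1 and the bound $|d_{S_k}-d_S|\le\varepsilon_k$ give
$$d_S(y)-d_S(x_k)-\langle\xi_k,y-x_k\rangle\ge-2\varepsilon_k-2\delta_kJ_k(\delta_k)\ge-4\delta_k/M_k .$$
By (P4), there are $u_k\in x_k+\delta_k\mathbb B$ and $\zeta_k\in\partial^Pd_S(u_k)$ with $\|\zeta_k-\xi_k\|<5/M_k$. Thus $u_k\to\bar x$ and $\zeta_k\to\xi$ weakly, so $\xi\in\partial^Ld_S(\bar x)$.

The reverse inclusion is of a known type (see [16]), and we prove it for the whole original sequence. Let $u\in U$ and $\zeta\in\partial^Pd_S(u)$. There is $\sigma>0$ such that, for large $k$,
$$d_{S_k}(y)-d_{S_k}(u)-\langle\zeta,y-u\rangle\ge-(\sigma+2)\varepsilon_k\qquad\text{for }y\in u+\sqrt{\varepsilon_k}\,\mathbb B .$$
By (P4), the distance from $(u,\zeta)$ to the graph of $\partial^Pd_{S_k}$ tends to zero.

Now let $\xi\in\partial^Ld_S(\bar x)$ be the weak limit of $\zeta^j\in\partial^Pd_S(u^j)$, where $u^j\to\bar x$. Letting $j=j(k)$ tend to infinity slowly enough, we obtain $x_k\to\bar x$ and $\xi_k\in\partial^Pd_{S_k}(x_k)$ with $\xi_k\to\xi$ weakly. Since $d_{S_k}(x_k)\to0$, (P2) allows us to replace $x_k$ by its nearest point in $S_k$. Hence $\xi\in\mathcal D(\bar x)$. By (2.1), we also get $N^L(S;\bar x)\subset\mathcal N(\bar x)$. □

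If $S_k$ is uniformly $r_k$-prox-regular, Proposition 3.1 gives $J_k(\lambda)\le\lambda/r_k$. For a common radius, part (i) therefore yields [5, Theorem 4.1], including its co-normal assertion in infinite dimension. For radii tending to zero we obtain the following.

**Corollary 4.1.** *Let $S_k$ be uniformly $r_k$-prox-regular, and let $|d_{S_k}-d_S|\le\varepsilon_k$ on a neighbourhood of $\bar x\in S$, where $0<\varepsilon_k\to0$. If $\liminf_k\varepsilon_k/r_k=0$, then $\mathcal D(\bar x)=\partial^Ld_S(\bar x)$ and $\mathcal N(\bar x)=N^L(S;\bar x)$.*

**Example 4.1.** (a) None of the sets $S_k=\{(u,v)\in\mathbb R^2:v\le|u|^{3/2}/k\}$ is uniformly prox-regular, since the boundary curves toward the outer normal with unbounded curvature near $0$. They satisfy the inequality of Proposition 3.1(a) with $\alpha=1/2$ and a constant of order $1/k$. Hence $J\equiv0$, and part (i) applies.

(b) In $\mathbb R$, let $S=\{0\}\cup\{1/j!:j\ge1\}$ and $S_k=\{0\}\cup\{1/j!:1\le j\le k\}$. Corollary 4.1 applies with $r_k=1/(2\cdot k!)$ and $\varepsilon_k=1/(k+1)!$. Here $1\in\partial^Pd_{S_k}(0)$ for all $k$, while $1\notin\partial^Fd_S(0)$. So $\partial^L$ cannot be replaced by $\partial^F$ in part (iii).

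We turn to necessity. If $r_{S_k}\ge r_k$, then $J_{S_k}\le J_{r_k}$. So each condition of Theorem 4.1, imposed on profiles $r_k$, gives stability for all sequences with $r_{S_k}\ge r_k$ that converge in the corresponding sense. The next theorem is the converse.

**Theorem 4.2.** *Let $r_k$ be profiles, and put $J_k=J_{r_k}$ and $J=\liminf_kJ_k$. In each of the following cases there are closed sets $S_k,S\subset\mathbb R^2$ containing $0$, and a vector $\xi$, such that $r_{S_k}\ge r_k$ and $\xi\in\partial^Pd_{S_k}(0)$ for all $k$, with the additional properties indicated.*

(i) *If $J(\lambda)$ is not $O(\lambda)$ as $\lambda\downarrow0$, then $S\subset\liminf S_k$ and $\xi\notin N^P(S;0)$.*

(ii) *If $J(\lambda)$ does not tend to $0$ as $\lambda\downarrow0$, then $S\subset\liminf S_k$ and $\xi\notin N^F(S;0)$.*

(iii) *If $0<\varepsilon_k\to0$ and $\liminf_kJ_k(\varepsilon_k)>0$, then $|d_{S_k}-d_S|\le\varepsilon_k$ on $\mathbb R^2$, the set $S$ is convex, and $\xi\notin N^C(S;0)$.*

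*Proof.* Let $\beta\in(0,1/2]$ and $\delta_k>0$ be given; they are specified below. By monotone convergence, we can choose $a_k\in(0,r_k(\delta_k)]$ so that the profile $\tilde r_k=\max(r_k,a_k)$ satisfies
$$J_{\tilde r_k}(p)\ge\tfrac12\min(1,J_k(p))$$
at $p=\delta_k$. Since $\tilde r_k=r_k$ on $[\delta_k,\infty)$, this holds for all $p\ge\delta_k$.

Take $S_k=A(\tilde r_k,\beta)$ and $\xi=i$. By Proposition 3.2 and (P1), $r_{S_k}\ge r_k$ and $\xi\in\partial^Pd_{S_k}(0)$. Since $\Theta_{\tilde r_k}\ge J_{\tilde r_k}$,
$$2pe^{i\alpha}\in S_k\qquad\text{whenever }p\ge\delta_k\text{ and }0\le\alpha\le\min\big(\beta,\tfrac12J_k(p)\big).\tag{4.2}$$

For (i) and (ii), take $\beta=1/2$, $\delta_k=1/k$ and $S=\liminf S_k$. By (4.2), $S$ contains $z_p=2pe^{i\alpha(p)}$ for every $p>0$, where $\alpha(p)=\frac12\min(1,J(p))$. We have $\langle\xi,z_p\rangle=|z_p|\sin\alpha(p)$. Thus $\xi\in N^P(S;0)$ would force $J(p)=O(p)$, and $\xi\in N^F(S;0)$ would force $J(p)\to0$.

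For (iii), each $J_k(\varepsilon_k)$ is positive, so we can choose $\beta$ with $J_k(\varepsilon_k)\ge4\beta$ for all $k$. Take $\delta_k=\varepsilon_k/2$ and
$$S=\{se^{i\alpha}:s\ge0,\ 0\le\alpha\le\beta\}.$$
By Lemma 3.1(a), $J_k(\delta_k)\ge2\beta$. So (4.2) shows that $S_k$ contains every point of $S$ of modulus at least $\varepsilon_k$. As $0\in S_k\subset S$, we get $|d_{S_k}-d_S|\le\varepsilon_k$. Finally, $S$ is convex and $\langle\xi,e^{i\beta}\rangle>0$, so $\xi\notin N^C(S;0)$. □

**Remark 4.1.** 1– For constant profiles, the sets in Theorem 4.2 are uniformly $r_k$-prox-regular by Proposition 3.1. Hence $\liminf\varepsilon_k/r_k=0$ is the exact threshold in Corollary 4.1.

2– Necessity refers to the class of all sequences with $r_{S_k}\ge r_k$. An individual sequence may be stable without satisfying the conditions.

3– The proof of Theorem 4.1 uses only inequality (3.2) and the fact that a finite $J_k$ is concave, nondecreasing and tends to $0$ at $0$. The theorem therefore holds with any functions $\omega_k$ having these properties in place of $J_k$. A single function $\omega_k=\omega$ corresponds to an equi-uniformly subsmooth family, for which the passage to the limit in (ii) is the known one [15, 23]. What is new in (i) and (ii) is that the required inequality follows from the size of the sets of nearest points, and that the resulting conditions are exact. Part (iii) needs no common $\omega$, and Example 4.1(b) admits none.

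## 5. Applications to economies

We use the model of [5, Section 5], with $l$ goods, $m$ consumers and $n$ producers. For each $k$, consider an allocation $((x_{i,k}),(y_{j,k}))$ of an economy $\mathcal E_k$. Let $Y_{j,k}\ni y_{j,k}$ be the closed production sets, and let $Q_{i,k}\ni x_{i,k}$ be the closures of the sets preferred to this allocation. We assume that the allocation is supported by a price $p_k^*\in\mathbb R^l$, in the sense that
$$\|p_k^*\|\ge\frac1{m+n},\qquad p_k^*\in\bigcap_j\partial^Cd_{Y_{j,k}}(y_{j,k}),\qquad-p_k^*\in\bigcap_i\partial^Cd_{Q_{i,k}}(x_{i,k}).\tag{5.1}$$
The second welfare theorem recalled in [5, Theorem 5.1] provides such prices at Pareto optima satisfying the asymptotic inclusion condition.

In this section and the next, a hypothesis of Theorem 4.1 is said to hold *with upper limits* if it holds with $\limsup_kJ_k$ in place of $\liminf_kJ_k$. It is then inherited by subsequences.

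**Theorem 5.1.** *Assume (5.1), and let $x_{i,k}\to x_i\in Q_i$ and $y_{j,k}\to y_j\in Y_j$, where $Q_i$ and $Y_j$ are closed. Suppose that each triple $((Q_{i,k})_k,Q_i,x_i)$ and $((Y_{j,k})_k,Y_j,y_j)$ satisfies hypothesis (iii) of Theorem 4.1 with upper limits. Then $(p_k^*)$ has a cluster point, and every cluster point $p^*$ satisfies*
$$p^*\ne0,\qquad p^*\in\bigcap_j\partial^Ld_{Y_j}(y_j),\qquad-p^*\in\bigcap_i\partial^Ld_{Q_i}(x_i).$$
*For any triple, hypothesis (iii) may be replaced by (i) or (ii) with upper limits. The corresponding $\partial^L$ is then replaced by $\partial^P$ or $\partial^F$, respectively.*

*Proof.* The prices lie in the compact set $\{p\in\mathbb R^l:1/(m+n)\le\|p\|\le1\}$. Apply Theorem 4.1 to each triple along a subsequence converging to $p^*$. □

## 6. Applications to existence of equilibrium

We finally remove the common radius from the equilibrium theorem [5, Theorem 6.2], for sets converging in the Hausdorff metric. A set-valued map $F$ is *upper hemicontinuous* if $x\mapsto\sup_{w\in F(x)}\langle v,w\rangle$ is upper semicontinuous for every $v\in H$.

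The first lemma shows that a set with finite $J_S$ is an $\mathcal L$-retract in the sense of [3], with a constant arbitrarily close to $1$. The iteration is of the kind used by Michael for paraconvex sets [20].

**Lemma 6.1.** *Assume that $J_S$ is finite, and let $L>1$. There are $\tau>0$ and a continuous retraction $R$ of $O=\{d_S<\tau\}$ onto $S$ such that $\|R(y)-y\|\le L\,d_S(y)$ on $O$.*

*Proof.* Write $d=d_S$. Choose $\varepsilon\in(0,1/2)$ with $(1+\varepsilon)/(1-2\varepsilon)\le L$, and $\tau$ with $J_S(\tau)<\varepsilon$. If $y\in O$ and $\rho=\rho_S(y)>0$, then $r_S(\rho)\le d(y)$. Hence
$$\rho/d(y)\le\rho/r_S(\rho)\le J_S(\rho)\le J_S(\tau)<\varepsilon .$$
So for each $y\in O\setminus S$ there is $\eta>0$ with
$$\eta<\varepsilon d(y),\qquad\operatorname{rad}P_\eta(y)<\varepsilon d(y).\tag{6.1}$$
These inequalities persist when $\eta$ decreases. They also hold with $\eta/2$ at all $y'$ near $y$, because $P_{\eta/2}(y')\subset P_\eta(y)$ for $\|y'-y\|\le\eta/4$. A partition of unity gives a continuous positive function $\eta(\cdot)$ satisfying (6.1) on $O\setminus S$.

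The open sets $\{y\in O\setminus S:\|y-z\|<d(y)+\eta(y)\}$, for $z\in S$, cover $O\setminus S$. A second partition of unity gives a continuous map $q$ with $q(y)\in\operatorname{co}P_{\eta(y)}(y)$. By (6.1),
$$\|q(y)-y\|\le(1+\varepsilon)d(y),\qquad d(q(y))\le2\varepsilon d(y).$$
Setting $q(y)=y$ on $S$, we obtain a continuous map of $O$ into itself. Its iterates converge uniformly to the required retraction. □

In particular, a compact set $K$ with finite $J_K$ is an absolute neighbourhood retract, and its Euler characteristic $\chi(K)$ is defined. If $\chi(K)\ne0$, the Lefschetz theorem [14] gives a fixed point for every continuous self-map of $K$ homotopic to the identity. The next proof adapts the argument of Ben-El-Mechaiekh and Kryszewski [3].

**Lemma 6.2.** *Let $K\subset H$ be compact, with $J_K$ finite and $\chi(K)\ne0$. Let $F:K\rightrightarrows H$ be upper hemicontinuous with nonempty closed convex values. Assume that*
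$$\inf_{w\in F(x)}\langle\zeta,w\rangle\le1\qquad\text{for all }x\in K\text{ and all unit }\zeta\in N^C(K;x).\tag{6.2}$$
*Then $F(x)\cap\partial^Cd_K(x)\neq\emptyset$ for some $x\in K$.*

*Proof.* Suppose not. By strict separation, for each $x\in K$ there is $v$ with
$$\inf_{w\in F(x)}\langle v,w\rangle>d_K^0(x;v).\tag{6.3}$$
This condition is open in $x$ and convex in $v$. So it has a continuous selection $v(\cdot)$ on $K$, which cannot vanish.

Let $R_n$ be given by Lemma 6.1 with $L=1+1/n$. For sufficiently small $s_n\in(0,1/n)$, the map $x\mapsto R_n(x+s_nv(x))$ is defined on $K$ and homotopic to the identity. It has a fixed point $x_n$, and
$$s_n\|v(x_n)\|\le(1+1/n)\,d_K(x_n+s_nv(x_n)).$$
At a cluster point $x$ of $(x_n)$ we get $d_K^0(x;v(x))\ge\|v(x)\|$. Since $\partial^Cd_K(x)\subset\mathbb B$, the unit vector $\zeta=v(x)/\|v(x)\|$ belongs to $\partial^Cd_K(x)\subset N^C(K;x)$. Then (6.3) contradicts (6.2). □

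**Theorem 6.1.** *Let $S_k,S\subset H$ be compact sets whose Hausdorff distance is at most $\varepsilon_k$, where $0<\varepsilon_k\to0$. Assume that each $J_{S_k}$ is finite, that $\chi(S_k)\ne0$, and that $J_{S_k}(\varepsilon_k)\to0$. Let $F$ be upper hemicontinuous on $S\cup\bigcup_kS_k$, with nonempty closed convex values, and let (6.2) hold on each $S_k$. Then there is $\bar x\in S$ with*
$$0\in F(\bar x)-N^L(S;\bar x).$$
*If hypothesis (i) or (ii) of Theorem 4.1 also holds with upper limits, then $N^L$ may be replaced by $N^P$ or $N^F$, respectively.*

*Proof.* Lemma 6.2 gives $x_k\in S_k$ and $\xi_k\in F(x_k)\cap\partial^Cd_{S_k}(x_k)$. Since $d_S(x_k)\le\varepsilon_k$, $S$ is compact and $\|\xi_k\|\le1$, we may assume that $x_k\to\bar x\in S$ and $\xi_k\to\xi$ weakly. Upper hemicontinuity gives
$$\langle v,\xi\rangle\le\sup_{w\in F(\bar x)}\langle v,w\rangle\qquad\text{for all }v\in H,$$
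so $\xi\in F(\bar x)$. Theorem 4.1 places $\xi$ in the required normal cone. □

**Remark 6.1.** 1– For uniformly prox-regular sets, (6.2) is the boundary condition of [5, Theorem 6.2]. In Theorem 6.1 the sets $S_k$ need not be prox-regular. If they are, with radii $r_k$, then $\varepsilon_k/r_k\to0$ is enough.

2– The limit set need not be a neighbourhood retract, as Example 4.1(b) shows. Thus the existence theorems of [3, 11] do not apply to it directly.
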